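# On Merit Functions with Bounded Level Sets for $P_0$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We multiply the Fischer-Burmeister map of the nonlinear complementarity problem (NCP) by an explicit positive scalar and study the resulting merit function. For a continuous $P_0$-function, we prove that all its level sets are bounded if and only if the solution set is nonempty and bounded. No merit function formed componentwise from an NCP-function has this property. For continuously differentiable data, the other properties obtained by Sun and Qi for their NCP-functions are preserved: the equation is semismooth, the merit function is continuously differentiable, stationary points with a $P_0$ Jacobian are solutions, and the generalized Jacobians are nonsingular at R-regular solutions. The level set theorem extends to the normal map and its smoothing, for which the $P_0$-property is needed only on the nonnegative orthant. We also analyse an associated damped Newton method.

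**Keywords:** nonlinear complementarity problem, $P_0$-function, merit function, level set, normal map, smoothing

## 1. Introduction

Given $F:\Re^n\to\Re^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ satisfying

$$x\ge 0,\quad F(x)\ge 0,\quad x^TF(x)=0. \tag{1}$$

We write $S$ for its solution set, and take $F$ to be continuously differentiable unless another hypothesis is stated. Norms are Euclidean, and $v_+$ is the componentwise positive part of $v$. A real function $g$ is *level-bounded* if $L_cg=\{x\mid g(x)\le c\}$ is bounded for every $c$.

An NCP-function is a function $\phi(a,b)$ that vanishes exactly when $a,b\ge0$ and $ab=0$. It turns (1) into the equations $\phi(x_i,F_i(x))=0$, and half the squared norm of their residual is a merit function. Chen, Chen and Kanzow [1] and Sun and Qi [23] gave NCP-functions with four properties:

- the equations are semismooth, and the merit function is continuously differentiable;
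- the merit function is level-bounded under a growth condition (Assumption 1 below), which holds for $R_0$-functions and for monotone functions with a strictly feasible point, that is, a point with $x>0$ and $F(x)>0$;
- a stationary point at which $F'$ is a $P_0$-matrix is a solution;
- the generalized Jacobians are nonsingular at an R-regular solution.

Sun and Qi also proved level-boundedness for a modified normal map and its smoothing, when $F$ is monotone on $\Re^n_+$ and has a strictly feasible point. Other sufficient conditions for level-boundedness can be found in [14, 15, 24] and [9, Chapter 9].

The third property applies to all $P_0$-functions, but the second does not, even if $S$ is nonempty and bounded. For such problems it is known that $S$ is stable and that sufficiently low level sets are bounded [6, 20]. The Tikhonov trajectory stays bounded as the parameter tends to zero [7], and Newton methods that control an additional regularization parameter generate bounded iterates [3, 18, 22]. These results do not provide a level-bounded merit function. In fact, no NCP-function can provide one for the whole class (Proposition 1).

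We therefore couple the components through a common factor. Fix $\alpha\ge0$ and put

$$\phi(a,b)=a+b-\sqrt{a^2+b^2}+\alpha(a_+b_+)^2,\qquad \Phi_i(x)=\phi(x_i,F_i(x)). \tag{2}$$

This NCP-function is nondecreasing in each variable. For $\alpha=0$ it is the negative of the Fischer-Burmeister function [10]; the optional last term is modelled on the penalties in [1, 23].

Fix also a *regularizer*, by which we mean a twice continuously differentiable function $r$ from $\Re$ onto $\Re$ with $r(0)=0$ and $r'>0$. It acts on vectors componentwise. For the main theorem one may simply take $\alpha=0$ and $r(t)=t$.

For $u,v\in\Re^m$, set

$$\beta=1+2u^Tv,\qquad \Delta=\sqrt{\beta^2+12\|u\|^2\|v\|^2},\qquad \kappa(u,v)=\frac{2\beta+\Delta}{3}\sqrt{\frac{2}{\beta+\Delta}}. \tag{3}$$

With any map $G:\Re^m\to\Re^m$ we associate

$$H_G(x)=\kappa(r(x),G(x))\,G(x),\qquad h_G(x)=\|H_G(x)\|.$$

Our equation map and merit function for the NCP are

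$$H=H_\Phi,\qquad f(x)=\tfrac12\|H(x)\|^2. \tag{4}$$

Evaluating them takes one evaluation of $F$, $n$ evaluations of $r$ and $O(n)$ further operations.

The main result, Theorem 2, says that for a $P_0$-function, $f$ is level-bounded exactly when $S$ is nonempty and bounded. The other three properties listed above remain valid. To our knowledge, no earlier merit function combines them with level-boundedness on this class.

The first lemma explains formula (3): it results from minimizing a penalized Tikhonov residual over the regularization parameter.

**LEMMA 1** *The function $\kappa$ is positive and infinitely differentiable on $\Re^m\times\Re^m$, and $\kappa(u,0)=1$. Put*

$$\Gamma=\Gamma(u,v)=\kappa(u,v)\|v\|,\qquad \varepsilon=\varepsilon(u,v)=\|v\|\sqrt{2/(\beta+\Delta)}.$$

*Then*

(i) $\displaystyle \Gamma=\inf_{t>0}\frac{t^2+\|v+t^2u\|^2}{2t}$;

(ii) $\varepsilon\le2\Gamma$ *and* $\|v+\varepsilon^2u\|^2\le\min\{2\varepsilon\Gamma,\Gamma^2\}$;

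(iii) *if $v\ne0$ and $w=(v+\varepsilon^2u)/\varepsilon$, then $\nabla_v\Gamma=w$, $\nabla_u\Gamma=\varepsilon^2w$ and $w^Tv\ge\Gamma/2>0$.*

**Proof:** If $u=0$ or $v=0$, then $\beta=\Delta=1$. Otherwise $\Delta>|\beta|$. Thus $\Delta$ and $\beta+\Delta$ are always positive, $\kappa$ is smooth, and $\kappa(u,0)=1$. Parts (i) and (ii) are immediate for $v=0$, so let $v\neq0$.

The quotient in (i) is

$$\theta(t)=\tfrac12\left(\|u\|^2t^3+\beta t+\|v\|^2/t\right),$$

which is strictly convex for $t>0$. Its derivative vanishes when $3\|u\|^2t^4+\beta t^2=\|v\|^2$, and $t=\varepsilon$ solves this equation. Since $\|v\|^2/\varepsilon^2=(\beta+\Delta)/2$, we obtain

$$\min_{t>0}\theta(t)=\theta(\varepsilon)=\tfrac13\left(\beta\varepsilon+2\|v\|^2/\varepsilon\right)=\tfrac{\varepsilon}{3}(2\beta+\Delta)=\Gamma.$$

This proves (i) and the identity $\varepsilon^2+\|v+\varepsilon^2u\|^2=2\varepsilon\Gamma$, from which $\kappa>0$ and (ii) follow.

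The minimizer $\varepsilon$ is smooth in $(u,v)$ for $v\ne0$, and $\theta'(\varepsilon)=0$. Hence the gradients of $\Gamma$ are those of the quotient in (i) with $t=\varepsilon$ held fixed. Finally, by (ii),

$$w^Tv=\varepsilon\left(\frac{\beta+\Delta}{2}+\frac{\beta-1}{2}\right)=\frac32\Gamma-\frac\varepsilon2\ge\frac\Gamma2. \qquad ■$$

We use semismoothness and strong semismoothness in the sense of [16, 19].

**THEOREM 1** *The zero set of $H$ is $S$. The maps $\Phi$ and $H$ are semismooth, and they are strongly semismooth at every point near which $F'$ is Lipschitz continuous. The function $f$ is continuously differentiable on $\Re^n$.*

**Proof:** The first claim follows from $\kappa>0$. The Euclidean norm, the positive part and maps with locally Lipschitz derivatives are strongly semismooth. Both kinds of semismoothness are preserved by composition [16], [11, Theorem 19]. This gives the second claim.

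Away from the origin, $\phi$ is continuously differentiable, and its gradient stays bounded as the origin is approached. Moreover, $\phi(a,b)$ and $r(a)$ are $O(\|(a,b)\|)$ there. Therefore $\phi(a,b)^2$ and $r(a)\phi(a,b)$ are continuously differentiable on $\Re^2$, with zero gradient at the origin. It follows that $\|\Phi(x)\|^2$ and $r(x)^T\Phi(x)$ are continuously differentiable. By (3), so is $\kappa(r(x),\Phi(x))$, and hence so is $f=\frac12\kappa^2\|\Phi\|^2$. ■

*Definition 1.* A square matrix is a $P_0$-matrix ($P$-matrix) when all its principal minors are nonnegative (positive). A map $G$ is a $P_0$-function on a set $D$ when any two distinct points $x,y\in D$ admit an index $i$ with

$$x_i\ne y_i,\qquad (x_i-y_i)(G_i(x)-G_i(y))\ge0. \tag{5}$$

Monotone maps are $P_0$-functions. A differentiable $P_0$-function on an open rectangle has $P_0$ Jacobians there [17]. Multiplying a $P_0$-matrix on either side by a nonnegative diagonal matrix gives a $P_0$-matrix, and adding a positive diagonal matrix to a $P_0$-matrix gives a $P$-matrix.

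Sections 2, 3 and 4 treat level sets, stationary points and nonsingularity in turn. Section 5 deals with the normal map, and Section 6 with a Newton method. Section 7 records the limits of the results.

## 2. Level Set Conditions

We begin with a general $P_0$-equation. For $r(t)=t$, the facts in the next lemma belong to the regularization theory of [7, 13, 20]. We include a proof, adapting the usual arguments to a general $r$.

**LEMMA 2** *Let $G$ be a continuous $P_0$-function on $\Re^m$.*

(i) *If $\|x^k\|\to\infty$ and $\eta_k\ge\bar\eta>0$, then $\{G(x^k)+\eta_kr(x^k)\}$ is unbounded.*

(ii) *For every $\eta>0$, $G+\eta r$ is a homeomorphism of $\Re^m$ onto itself.*

(iii) *If $G^{-1}(0)$ is nonempty and lies in an open ball $\Omega$, there is $\delta>0$ such that $0<\eta\le\delta$ and $\|G(x)+\eta r(x)\|<\delta$ imply $x\in\Omega$.*

**Proof:** (i) Along a subsequence, there is a nonempty index set $J$ such that $|x_i^k|\to\infty$ for $i\in J$, while the other coordinates are bounded. Let $y^k$ be $x^k$ with the coordinates in $J$ replaced by zero. Then $\{y^k\}$ and $\{G(y^k)\}$ are bounded.

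For large $k$, the index given by (5) for the pair $x^k,y^k$ belongs to $J$. Along a further subsequence, this index $i$ and the sign $s$ of $x_i^k$ are constant. Consequently

$$s\left[G_i(x^k)+\eta_kr(x_i^k)\right]\ge sG_i(y^k)+\bar\eta\,|r(x_i^k)|\to\infty.$$

(ii) By (5) and the strict monotonicity of $r$, the map $G+\eta r$ is injective. It is open by invariance of domain, and its range is closed by (i). Its range is therefore $\Re^m$.

(iii) Let $3\gamma>0$ be the minimum of $\|G\|$ on the boundary of $\Omega$. Choose $\delta\in(0,\gamma]$ such that $\delta\|r(x)\|<\gamma$ on the closure of $\Omega$. For $0<\eta\le\delta$, the set

$$\{x\mid \|G(x)+\eta r(x)\|<\gamma\}$$

is connected by (ii). It contains $G^{-1}(0)$ and misses the boundary of $\Omega$. Hence it lies in $\Omega$. ■

**LEMMA 3** *For a continuous $P_0$-function $G$ on $\Re^m$, the following are equivalent:*

(a) *$G^{-1}(0)$ is nonempty and bounded;*

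(b) *$h_G$ is level-bounded;*

(c) *$L_ch_G$ is bounded for some $c>0$.*

**Proof:** Assume (a), and suppose that $h_G(x^k)\le c$ with $\|x^k\|\to\infty$. For large $k$ we have $G(x^k)\ne0$. With $\varepsilon_k=\varepsilon(r(x^k),G(x^k))$, Lemma 1(ii) gives

$$0<\varepsilon_k\le2c,\qquad \|G(x^k)+\varepsilon_k^2r(x^k)\|^2\le2c\,\varepsilon_k. \tag{6}$$

Pass to a subsequence along which $\varepsilon_k$ converges. If the limit is positive, (6) contradicts Lemma 2(i). If the limit is zero, the regularized residual in (6) also tends to zero, however large $c$ is. Lemma 2(iii) then places $x^k$ in a fixed ball for all large $k$, again a contradiction. Thus (b) holds, and (b) clearly implies (c).

Assume (c). The zero set lies in $L_ch_G$, so it is bounded. For each $t>0$, Lemma 2(ii) supplies $x_t$ with $G(x_t)+t^2r(x_t)=0$, and Lemma 1(i) gives $h_G(x_t)\le t/2$. For $t\le2c$ these points lie in $L_ch_G$, so they have a cluster point as $t\downarrow0$. At that point $h_G$ vanishes, and so does $G$. ■

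**THEOREM 2** *Let $F$ be a continuous $P_0$-function on $\Re^n$, and let $f$ be given by (4), with any $\alpha\ge0$ and any regularizer. The following are equivalent:*

(a) *$S$ is nonempty and bounded;*

(b) *$L_cf$ is bounded for every $c\ge0$;*

(c) *$L_cf$ is bounded for some $c>0$.*

**Proof:** Let $x\ne y$, and let $i$ be the index given by (5) for $F$. Exchanging the points if necessary, we have $x_i>y_i$ and $F_i(x)\ge F_i(y)$. Since $\phi$ is nondecreasing in both variables, $\Phi_i(x)\ge\Phi_i(y)$. So $\Phi$ is a continuous $P_0$-function (compare [13]) with zero set $S$. As $f=\frac12h_\Phi^2$, Lemma 3 applies. ■

For comparison, we recall the hypothesis of [1] and [23, Theorem 2].

*Assumption 1.* Whenever $\|x^k\|\to\infty$ while $(-x^k)_+$ and $(-F(x^k))_+$ stay bounded, one has $\max_i\,(x_i^k)_+(F_i(x^k))_+\to\infty$.

*Remark.* If any differentiable merit function is level-bounded and has only solutions as stationary points, then $S$ is nonempty and bounded. Condition (a) is therefore the weakest possible. In particular, by [23, Theorems 2 and 3], it holds for every continuously differentiable $P_0$-function satisfying Assumption 1, and so for every such monotone function with a strictly feasible point.

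The next example shows that the gain is strict, and that it cannot be obtained by changing the NCP-function.

**PROPOSITION 1** *The map $F(x)=(1-x_2,\ x_2)^T$ is a $P_0$-function on $\Re^2$, has a strictly feasible point, and has $S=\{0\}$. Nevertheless, for all NCP-functions $\phi^{(1)},\phi^{(2)}$ and every $\Theta:\Re^3\to\Re$, the function*

$$x\mapsto\Theta\left(\phi^{(1)}(x_1,F_1(x)),\ \phi^{(2)}(x_2,F_2(x)),\ x^TF(x)\right)$$

*has an unbounded level set.*

**Proof:** In (5), take $i=2$ if $x_2\ne y_2$, and $i=1$ otherwise. The point $(1,\frac12)$ is strictly feasible. At a solution $x_2^2=0$, so $F_1=1$ and $x_1=0$. On the ray $\{(t,1)\mid t\ge0\}$ we have $F=(0,1)^T$, and the displayed function has the constant value $\Theta(0,\phi^{(2)}(1,1),1)$. ■

The proposition covers the merit functions built from NCP-functions in [1, 14, 23], as well as those of [15]. It also applies to regularized or smoothed merit functions that reduce to one of these when their parameter is zero.

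Assumption 1 also admits maps that are not $P_0$-functions. These can be handled by letting $r$ grow slowly. Call $F$ an *$R_0$-function* (compare [1]) if every sequence with

$$\|x^k\|\to\infty,\qquad \|(-x^k)_+\|+\|(-F(x^k))_+\|=o(\|x^k\|)$$

has a subsequence and an index $j$ for which $x_j^k\to\infty$ and $F_j(x^k)\to\infty$.

**THEOREM 3** *Let $F$ be continuous.*

(i) *If $F$ is an $R_0$-function and $r(t)=o(|t|)$ as $|t|\to\infty$, then $f$ is level-bounded.*

(ii) *If Assumption 1 holds and $\alpha>0$, there is a regularizer, depending on $F$ and $\alpha$, for which $f$ is level-bounded.*

**Proof:** For $x\in L_ch_\Phi$ and $\varepsilon=\varepsilon(r(x),\Phi(x))$, Lemma 1(ii) gives

$$\|\Phi(x)+\varepsilon^2r(x)\|\le c,\qquad \|\Phi(x)\|\le c+4c^2\|r(x)\|. \tag{7}$$

Directly from (2),

$$|\phi(a,b)|\ge\max\{(-a)_+,\ (-b)_+,\ \alpha(a_+b_+)^2\}. \tag{8}$$

(i) Suppose that $x^k\in L_ch_\Phi$ and $\|x^k\|\to\infty$. By (7), $\|\Phi(x^k)\|=o(\|x^k\|)$. By (8) and the $R_0$-property, $x_j^k\to\infty$ and $F_j(x^k)\to\infty$ for some $j$ along a subsequence. For $a,b\ge0$ we have $\phi(a,b)\ge(2-\sqrt2)\min\{a,b\}$, so $\Phi_j(x^k)\to\infty$. Since $r(x_j^k)>0$ for large $k$, this contradicts the first inequality in (7).

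(ii) Assumption 1 and (8) show that $\|\Phi(x)\|\to\infty$ as $\|x\|\to\infty$. Choose $0<t_1<t_2<\cdots$, tending to infinity, such that $\|\Phi(x)\|\ge j^2$ for $\|x\|\ge t_j$. Take an odd regularizer with $r(t_j)=j$ for all $j$. If $x\in L_ch_\Phi$ and $t_j\le\|x\|<t_{j+1}$, then (7) gives $j^2\le c+4c^2\sqrt n\,(j+1)$. This bounds $j$. ■

*Remark.* The single choice $\alpha=0$, $r(t)=\operatorname{arsinh}t$ thus serves all continuous $R_0$-functions and all continuous $P_0$-functions with a nonempty bounded solution set.

## 3. Stationary Point Conditions

We denote Clarke's generalized Jacobian [4] by $\partial$, and put $R(x)=\operatorname{diag}(r'(x_i))$. When a map $G$ and a point $x$ with $G(x)\ne0$ are under discussion, $\varepsilon$ and $w$ are the quantities of Lemma 1 at $(r(x),G(x))$.

**LEMMA 4** *Let $x\notin S$ and $V\in\partial\Phi(x)$. Then $h_\Phi$ is continuously differentiable near $x$, and*

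$$\nabla h_\Phi(x)=\left(V+\varepsilon^2R(x)\right)^Tw. \tag{9}$$

*If $F'(x)$ is a $P_0$-matrix, then $V+\varepsilon^2R(x)$ is nonsingular.*

**Proof:** Continuous differentiability follows from Theorem 1, because $h_\Phi=\sqrt{2f}$ and $f(x)>0$. Since $\Phi$ is locally Lipschitz, Lemma 1(iii) gives

$$h_\Phi(x+d)-h_\Phi(x)=w^T[\Phi(x+d)-\Phi(x)]+\varepsilon^2w^TR(x)d+o(\|d\|).$$

If $x_i=F_i(x)=0$, then $\Phi_i(x)=r(x_i)=0$, and so $w_i=0$. For every other index, $\Phi_i$ is continuously differentiable near $x$, and $\Phi_i'(x)$ is the $i$th row of $V$. This proves (9).

Because $\phi$ is nondecreasing in each variable, its generalized gradients are nonnegative. The chain rule, applied row by row, yields $V=D_1+D_2F'(x)$ with nonnegative diagonal matrices $D_1,D_2$. Thus $V+\varepsilon^2R(x)$ is the sum of the $P_0$-matrix $D_2F'(x)$ and a positive diagonal matrix. ■

**THEOREM 4** *If $\nabla f(x)=0$ and $F'(x)$ is a $P_0$-matrix, then $x\in S$. If $F$ is a $P_0$-function on $\Re^n$ and $S$ is nonempty and bounded, then every sequence with $\sup_kf(x^k)<\infty$ and $\nabla f(x^k)\to0$ satisfies $\operatorname{dist}(x^k,S)\to0$.*

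**Proof:** If $x\notin S$, then $w\ne0$ by Lemma 1(iii). Lemma 4 gives $\nabla f(x)=h_\Phi(x)\nabla h_\Phi(x)\ne0$, which proves the first claim. A sequence as in the second claim is bounded by Theorem 2, and its accumulation points are solutions by the first claim. ■

*Remark.* An arbitrary growing weight would not preserve this property. Take $n=1$, $\alpha=0$ and the strongly monotone function $F(x)=x-10$. The function $(1+x^2)|\Phi(x)|$ has the values $20$, $130\sqrt2$ and $0$ at $x=0,5,10$. It therefore has a stationary point in $(0,10)$, where there is no solution.

## 4. Nonsingularity Conditions

For $x^*\in S$, let $W=F'(x^*)$ and

$$\mathcal I=\{i\mid x_i^*>0\},\qquad \mathcal J=\{i\mid x_i^*=F_i(x^*)=0\},\qquad \mathcal K=\{i\mid F_i(x^*)>0\}.$$

The solution $x^*$ is *R-regular* when $W_{\mathcal{II}}$ is invertible and $W_{\mathcal{JJ}}-W_{\mathcal{JI}}W_{\mathcal{II}}^{-1}W_{\mathcal{IJ}}$ is a $P$-matrix [8].

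**LEMMA 5** *If $G$ is locally Lipschitz and $G(x^*)=0$, then $\partial H_G(x^*)=\partial G(x^*)$.*

**Proof:** Put $Q(u,v)=\kappa(u,v)v$. Its partial Jacobians satisfy $Q_u(u,0)=0$ and $Q_v(u,0)=I$. Hence $(u,v)\mapsto(u,Q(u,v))$ is a diffeomorphism near $(r(x^*),0)$. Near $x^*$, the maps $G$ and $H_G=Q(r,G)$ are therefore differentiable at the same points, and at those points $H_G'=Q_uR+Q_vG'$. Since $G'$ is locally bounded, $H_G'-G'\to0$ as $x\to x^*$. The two maps thus have the same limiting Jacobians at $x^*$. ■

**THEOREM 5** *At an R-regular solution $x^*$, every element of $\partial H(x^*)=\partial\Phi(x^*)$ is nonsingular.*

**Proof:** The equality is Lemma 5. The term $(a_+b_+)^2$ is continuously differentiable and has zero gradient wherever $a,b\ge0$ and $ab=0$. So $\partial\Phi(x^*)$ does not depend on $\alpha$. For $\alpha=0$, $-\Phi$ is the Fischer-Burmeister map, all of whose generalized Jacobians at an R-regular solution are nonsingular by [8, Proposition 3.2]; see also [23, Theorem 4]. ■

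## 5. Rescaled Normal Map and Smoothing

Suppose now that $F$ is defined, or is a $P_0$-function, only on $\Re^n_+$. Robinson's normal map [21] is

$$M(z)=F(z_+)+z-z_+.$$

Its zeros are the points $z=x-F(x)$ with $x\in S$, and $x$ is recovered as $z_+$. Following [23], we smooth it with the Chen-Harker-Kanzow-Smale function (see [2]) and treat the smoothing parameter as an unknown. For $y=(\mu,z)\in\Re\times\Re^n$, put

$$p_i(y)=\frac{z_i+\sqrt{z_i^2+4\mu^2}}{2},\qquad N(y)=\begin{pmatrix}\mu\\ F(p(y))+z-p(y)\end{pmatrix}.$$

Then $p(y)\ge0$ and $N^{-1}(0)=\{0\}\times M^{-1}(0)$.

**THEOREM 6** *Let $F$ be a continuous $P_0$-function on $\Re^n_+$. The following are equivalent:*

(a) *$S$ is nonempty and bounded;*

(b) *$h_M$ is level-bounded on $\Re^n$;*

(c) *$h_N$ is level-bounded on $\Re^{n+1}$.*

**Proof:** The set $S$ is closed, and the zero sets of $M$ and $N$ are closed sets homeomorphic to it. Each is therefore nonempty and bounded exactly when (a) holds. By Lemma 3, it remains to check that $M$ and $N$ are $P_0$-functions.

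Take distinct points $y=(\mu,z)$ and $\bar y=(\bar\mu,\bar z)$. If $\mu\ne\bar\mu$, the first coordinate satisfies (5) for $N$. Let $\mu=\bar\mu$, and write $p=p(y)$ and $\bar p=p(\bar y)$. If $p=\bar p$, then $N(y)-N(\bar y)=(0,z-\bar z)$, and (5) holds.

Otherwise, after exchanging the points if necessary, there is an $i$ with $p_i>\bar p_i$ and $F_i(p)\ge F_i(\bar p)$. For fixed $\mu$, both $p_i$ and $z_i-p_i$ are nondecreasing in $z_i$. Hence $z_i>\bar z_i$ and

$$F_i(p)+z_i-p_i\ge F_i(\bar p)+\bar z_i-\bar p_i.$$

So $N$ is a $P_0$-function. The case $\mu=\bar\mu=0$ gives the same for $M$. ■

*Remark.* Theorems 5 and 7 of [23] assume that $F$ is monotone on $\Re^n_+$ and has a strictly feasible point. This implies (a); see [9, Section 2.4]. The modified normal map used there adds a multiple of $(z_i)_+(F_i(z_+))_+$ to $M_i(z)$. For the function in Proposition 1, that map is constant on the ray $\{(t,1)\mid t\ge0\}$. So neither it nor its smoothing has a level-bounded norm under (a) alone.

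**THEOREM 7** *Let $F$ be continuously differentiable on a neighbourhood of $\Re^n_+$.*

(i) *The maps $N$ and $H_N$ are semismooth. They are strongly semismooth at $y$ if $F'$ is Lipschitz continuous near $p(y)$.*

(ii) *If $\mu>0$, then $N$ and $h_N$ are continuously differentiable near $y=(\mu,z)$, and*

$$\nabla h_N(y)=\left(N'(y)+\varepsilon^2R(y)\right)^Tw.$$

*If also $F'(p(y))$ is a $P_0$-matrix, then $N'(y)+\varepsilon^2R(y)$ is nonsingular and $\nabla h_N(y)\ne0$.*

(iii) *If $x^*$ is an R-regular solution and $y^*=(0,x^*-F(x^*))$, then every element of $\partial H_N(y^*)=\partial N(y^*)$ is nonsingular.*

**Proof:** Part (i) follows by composition, as in Theorem 1.

Wherever $N$ is differentiable,

$$N'(y)=\begin{pmatrix}1&0\\ *&F'(p(y))U+I-U\end{pmatrix}, \tag{10}$$

where $U$ is diagonal and $U_{ii}\in[0,1]$ is the right derivative of $p_i$ with respect to $z_i$. For $\mu>0$, the map $p$ is smooth and $N(y)\ne0$, so the gradient formula follows from Lemma 1(iii). After $\varepsilon^2R(y)$ is added, the upper left entry in (10) is positive, and the lower right block is a $P_0$-matrix plus a positive diagonal matrix. Since $w\neq0$, this proves (ii).

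The equality in (iii) is Lemma 5. Taking limits and convex combinations in (10), we see that every element of $\partial N(y^*)$ has first row $(1,0)$ and lower right block $WU+I-U$. Here $U_{ii}=1$ on $\mathcal I$, $U_{ii}=0$ on $\mathcal K$, and $U_{ii}\in[0,1]$ on $\mathcal J$. Multilinearity in the columns gives

$$\det(WU+I-U)=\sum_{\mathcal I\subseteq A\subseteq\mathcal I\cup\mathcal J}\ \prod_{i\in A}U_{ii}\prod_{i\notin A}(1-U_{ii})\,\det W_{AA},$$

where an empty determinant equals one. The weights are nonnegative and sum to one. By R-regularity and Schur's determinant formula, all the minors in the sum have the same nonzero sign. The determinant is therefore nonzero. ■

## 6. A Damped Newton Method

Formula (9) singles out a regularized Newton direction. We treat two cases together.

- **Case A.** $F$ is a continuously differentiable $P_0$-function on $\Re^n$, $G=\Phi$, and $y^0\in\Re^n$ is arbitrary.
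- **Case B.** $F$ is continuously differentiable near $\Re^n_+$ and is a $P_0$-function on $\Re^n_+$, $G=N$, and $y^0=(\mu_0,z^0)$ with $\mu_0>0$.

**Step 0.** Choose $\rho\in(0,1)$ and $\sigma\in(0,\frac12)$, and set $k=0$.

**Step 1.** Stop if $G(y^k)=0$. Otherwise put $\varepsilon_k=\varepsilon(r(y^k),G(y^k))$, take $V_k\in\partial G(y^k)$, and compute $d^k$ from

$$\left(V_k+\varepsilon_k^2R(y^k)\right)d^k=-G(y^k). \tag{11}$$

**Step 2.** Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ satisfying

$$h_G(y^k+td^k)\le(1-\sigma t)\,h_G(y^k).$$

**Step 3.** Put $y^{k+1}=y^k+t_kd^k$, increase $k$ by one, and return to Step 1.

Guarantees like those below are known for the methods of [18, 22], which carry a regularization parameter as an extra unknown. Here the parameter is a function of the current point, and boundedness of the iterates follows from descent alone. The line search and local arguments follow the pattern of [5, 19].

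**THEOREM 8** *In either case, assume that $S$ is nonempty and bounded. The method is well defined. It either stops at a zero of $G$ or generates a bounded sequence whose accumulation points are zeros of $G$.*

*If an accumulation point $y^*$ corresponds to an R-regular solution $x^*$, the whole sequence converges to $y^*$ superlinearly. The rate is quadratic if, in addition, $F'$ is Lipschitz continuous near $x^*$.*

**Proof:** Write $h=h_G$. By Lemma 4, or by Theorem 7(ii) as long as $\mu_k>0$, system (11) has a unique solution. With $w^k$ the vector of Lemma 1(iii) at $y^k$,

$$\nabla h(y^k)^Td^k=-(w^k)^TG(y^k)\le-\tfrac12h(y^k). \tag{12}$$

Since $\sigma<\frac12$, Step 2 terminates. In Case B, the first row of (11) gives

$$\mu_{k+1}=(1-\tau_k)\mu_k,\qquad \tau_k=\frac{t_k}{1+\varepsilon_k^2r'(\mu_k)}\in(0,t_k). \tag{13}$$

So $\mu_k$ stays positive, and the method is well defined. The iterates lie in a level set of $h$, which is bounded by Theorem 2 or Theorem 6.

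Suppose that $h(y^k)$ decreases to a limit $\bar h>0$. Step 2 then gives $\sum t_k<\infty$. In Case B, (13) consequently gives $\inf_k\mu_k>0$. Choose a subsequence with $y^k\to\bar y$ and $V_k\to\bar V\in\partial G(\bar y)$. Lemma 4 or Theorem 7(ii) applies at $\bar y$. Thus $h$ is continuously differentiable near $\bar y$, the matrices in (11) have a nonsingular limit, and $d^k\to\bar d$ along the subsequence.

Since $t_k\to0$, the trial step $t_k/\rho$ is rejected for large $k$. The mean value theorem then yields $\nabla h(\bar y)^T\bar d\ge-\sigma\bar h$, whereas (12) yields $\nabla h(\bar y)^T\bar d\le-\bar h/2$. This contradiction proves that $h(y^k)\to0$.

Now let $y^*$ be as in the statement. By Theorem 5 or Theorem 7(iii), every element of $\partial G(y^*)$ is nonsingular. Put $e^k=y^k-y^*$. For $y^k$ near $y^*$ we have $\varepsilon_k=O(\|e^k\|)$, and the matrices in (11) have uniformly bounded inverses. Moreover,

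$$e^k+d^k=-\left(V_k+\varepsilon_k^2R(y^k)\right)^{-1}\left[G(y^k)-V_ke^k-\varepsilon_k^2R(y^k)e^k\right].$$

The right side is $o(\|e^k\|)$ by semismoothness, and $O(\|e^k\|^2)$ under strong semismoothness.

By Clarke's inverse function theorem [4] and $\kappa(u,0)=1$, the value $h(y)$ lies between two positive multiples of $\|y-y^*\|$ near $y^*$. Hence $h(y^k+d^k)=o(h(y^k))$. Once an iterate is close enough to $y^*$, the unit step is accepted and the distance to $y^*$ is at least halved. By induction the whole sequence converges, at the stated rates. ■

## 7. Final Remarks

For $P_0$ complementarity problems, one scalar factor makes level-boundedness equivalent to the solution set being nonempty and bounded. This holds for the Fischer-Burmeister map, the normal map and the smoothed normal map. The factor leaves the generalized Jacobians at solutions unchanged.

The results have three limits. Outside the $P_0$ and $R_0$ classes, we cover Assumption 1 only with a regularizer adapted to $F$. Away from solutions, we prove nonsingularity of the matrix in (11), not of the Jacobian of $H_G$ itself. Finally, we have made no numerical tests, so the practical effect of $r$ and $\alpha$, and of a nonmonotone line search such as that of [12], remains to be examined.
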